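# EFFICIENT ADAPTIVE CONFIDENCE SETS FOR A RANDOMLY LOCATED JUMP IN SLOPE

Claude

*Autonomous unpublished manuscript*

A regression function has a jump in slope at an unknown point. The point is assumed to be uniformly distributed on a known interval, independently of the rest of the curve and of the errors, and coverage is averaged over it. For jumps that are neither very small nor very large, confidence sets for the location and the size are constructed whose finite-sample coverage needs no assumption on the rest of the curve or on the errors. For independent, identically distributed errors with finite variance and finite Fisher information, the same sets attain the exact asymptotic minimax length over $L_p$-Sobolev balls of every integer order $m\ge2$, $1<p\le\infty$. Neither the ball nor the error density need be known. The interval may shrink, provided it remains long compared with the optimal bandwidth.

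*AMS Subject Classification:* Primary 62G15; Secondary 62G08, 62G20, 62C20.

*Key words and phrases:* Change-point, adaptive confidence set, average coverage, exact minimax constant, semiparametric model.

**1. Introduction.** We study how accurately a sudden change of slope can be located in an otherwise unknown curve, and whether that accuracy can be reported honestly. Müller (1992) and Eubank and Speckman (1994) proposed kernel estimators of the location and size of such a change and found normal limits for them. The second paper writes the curve as a truncated power function plus a smooth nuisance function, and lets the second derivative jump with the first. Its rates are $n^{-2/5}$ for the location and $n^{-1/5}$ for the size. At these rates the limit laws have unknown means and the bandwidth must be matched to the smoothness. The efficiency of the competing methods is left open.

Minimax rates were later found by Neumann (1997) and by Goldenshluger, Tsybakov and Zeevi (2006). Goldenshluger, Juditsky, Tsybakov and Zeevi (2008) adapt to unknown smoothness at the cost of a logarithmic factor. Bengs and Holzmann (2019) obtain adaptive confidence sets over subsets of Hölder classes. Some restriction is to be expected, since honest intervals for local features of a curve cannot adapt (Low, 1997; Armstrong and Kolesár, 2018). In that negative result, however, the nuisance function is chosen with knowledge of the point of interest. We show that when it is not, adaptation costs nothing, even in the constant.

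The responses are observed at $t_r=r/n$ and satisfy

$$z_r=\Phi_{\tau,\beta}(t_r)+w_r,\qquad \Phi_{\tau,\beta}(t)=\sum_{j=1}^d\beta_j(t-\tau)_+^j,\qquad r=1,\dots,n. \tag{1}$$

Here $d\ge1$ is fixed and known, $\tau$ is the change-point and $\beta_1$ is the change in slope. We call $w=(w_1,\dots,w_n)'$ the *background*. The coefficients lie in

$$\mathcal B_n=\{\beta:\ |\beta_1|\ge1/\log n,\ \max_j|\beta_j|\le\log n\},$$

which eventually contains every fixed $\beta$ with $\beta_1\ne0$. Coverage will require only the following condition.

(A1) $\tau$ is uniform on a known interval $I\subset[0,1]$ of length $b$, and is independent of $w$.

The interval may depend on $n$. Statements about length require two further conditions.

(A2) $w_r=f(t_r)+\varepsilon_r$. The $\varepsilon_r$ are independent and identically distributed with mean zero and finite variance. Their density $\nu$ is absolutely continuous, with Fisher information $\mathcal J=\int\nu'^2/\nu<\infty$.

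(A3) For some integer $m\ge2$, $1<p\le\infty$ and $L>0$, $f$ belongs to the class $\mathcal F_n$ of functions with $f^{(m-1)}$ absolutely continuous on $I$ and $(b^{-1}\int_I|f^{(m)}|^p)^{1/p}\le L$. If $m\ge3$ we also require $|f''|\le\log n$ on $I$.

For $p=\infty$ the norm is the essential supremum. The regression function of Eubank and Speckman corresponds to $d=m=2$, $p=\infty$. Put

$$h_*=(n\mathcal JL^2)^{-1/(2m+1)},\qquad \delta=\delta_0=Lh_*^m,\qquad \delta_1=Lh_*^{m-1}, \tag{2}$$

so that $n\mathcal Jh_*\delta^2=1$.

Section 2 defines a confidence set that uses none of $m$, $p$, $L$ and $\nu$. Section 3 shows that it has coverage at least $1-\alpha$ for every $n$ and every background. If $b/h_*\to\infty$, its length for $\tau$ is at most

$$(2\kappa+o_p(1))\,\delta_0/|\beta_1|.$$

No procedure can improve the constant $\kappa$, even with $m$, $p$, $L$ and $\nu$ known. The same holds for $\beta_1$, with $\delta_1$ in place of $\delta_0/|\beta_1|$ and a different constant. Conversely, if $\delta\ll b\ll h_*$, honest sets for $\tau$ cannot adapt even in rate.

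Several ideas are borrowed. Ganong and Jäger (2018) treat the position of a kink as random and calibrate a test at artificial positions. Kettlewell and Siminski (2022) choose among estimators by their performance at such positions. These are the closest precedents for our method. In both papers the true position is known, and neither gives a bound that applies to all procedures. Averaging coverage over locations goes back to Wahba (1983); see also Hall and Horowitz (2013) and Cai, Low and Ma (2014). Competing with all local rules is the theme of Weissman et al. (2005) in discrete denoising, and of Zhang (2005), who obtains exact adaptive constants for wavelet curve estimation. We also use a one-step correction with a data-chosen score (Stone, 1975) and a randomized threshold, familiar from differential privacy (Dwork and Roth, 2014). To our knowledge, the exact minimax length for a change-point and its adaptive attainment are new.

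**2. Local Semiparametric Rules and Their Selection.** Fix $\alpha\in(0,1)$, $n\ge3$ and $i\in\{0,1\}$. The target is $\tau$ when $i=0$ and $\beta_1$ when $i=1$. Let $\mathcal P_q$ denote the polynomials of degree at most $q$, and write $\pi_{u,\gamma}(t)=\sum_{j=1}^d\gamma_j(t-u)^j$.

If $(u,\gamma)$ is the true parameter, then $z-\Phi_{u,\gamma}$ is the background, in which $u$ is a point like any other. We shall accept $(u,\gamma)$ when $u$ looks ordinary in this residual vector. The criterion for looking ordinary is learned from the rest of the curve.

We start with two crude statistics. Let $h_0=n^{-0.24}$ and $h_1=n^{-0.23}$. Given a vector $w$, fit polynomials of degree $d$ by least squares on $[u-h_j,u]$ and on $(u,u+h_j]$. Let $B_j(w;u)$ be the right slope minus the left slope at $u$, for $j=0,1$. Also divide $I$ into $\lceil b/h_1\rceil$ *cells* of equal length.

A *rule* $R$ consists of a bandwidth $h\ge h_1$ and a *shape* $(q,k,\varphi,G,\lambda)$. Here $q\ge d$ and $k\ge1$ are integers, $G$ is a polynomial in $k$ variables with rational coefficients, and $\lambda>0$ is rational. The function $\varphi$ is taken from a fixed countable set of smooth, compactly supported functions that is uniformly dense among the continuous ones with compact support. There are countably many shapes.

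For a cell $Q$ with midpoint $x$, the *window* is $\mathcal W=\{r:|t_r-x|\le h,\ t_r\notin Q\}$. On this window fit

$$P(t)+D(t)1\{t>x\},\qquad P\in\mathcal P_q,\quad D\in\mathcal P_d,$$

to $w$ by least squares. Let $D_Q(w;\cdot)$ be the fitted $D$, let $e_r$ be the residuals, and let $\bar\varphi$ be the average of the $\varphi(e_r)$. Divide $[x-h,x+h]$ into equal subintervals $J_1,\dots,J_k$ and set

$$\xi_l=(nh)^{-1/2}\sum_{r\in\mathcal W,\ t_r\in J_l}\{\varphi(e_r)-\bar\varphi\},\qquad l=1,\dots,k.$$

The *nominal width* of the rule is $\lambda_R=\lambda(nh)^{-1/2}h^{-i}$. A point $u\in Q$ is *ordinary* for $R$ in $w$ if

$$[u-2h,u+2h]\subset I\quad\text{and}\quad |B_j(w;u)|\le(\log n)^{-2},\quad j=0,1, \tag{3a}$$

$$h^j|D_Q^{(j)}(w;t)|\le(nh)^{-1/2}\log n,\qquad t\in Q,\quad j=0,1,2, \tag{3b}$$

$$\big|D_Q^{(i)}(w;u)+(nh)^{-1/2}h^{-i}G(\xi)\big|\le\lambda_R. \tag{3c}$$

Conditions (3a) and (3b) are safeguards. Condition (3c) determines the length. Its statistic is a least-squares estimate of the jump in the $i$th derivative, corrected by a nonlinear function of the residuals.

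Two properties follow from the definitions. The second holds because the window omits the cell.

(P1) Whether $u$ is ordinary depends only on the $w_r$ with $|t_r-u|\le2h$. It is unaffected by adding a member of $\mathcal P_d$ to these values.

(P2) For $u\in Q$, subtracting $\Phi_{u,\gamma}$ from $w$ subtracts $\gamma_1$ from $B_j(w;u)$ and $\pi_{u,\gamma}$ from $D_Q(w;\cdot)$. It leaves $\xi$ unchanged.

Let $\alpha_R(w)$ be the fraction of $I$ that is not ordinary for $R$ in $w$. Take a finite list of rules, omitting any for which a required least-squares fit is not unique. Put $\eta^2=4b^{-1}\sum_Rh_R$, where $h_R$ is the bandwidth of $R$. Draw $T$ uniformly from $[\alpha-3\eta,\alpha-2\eta]$, independently of everything else.

A rule *qualifies* if $\alpha_R(z)\le T$. Let $\hat R$ be the qualifying rule of smallest nominal width, with ties broken in a fixed order, and define

$$\mathcal C=\{(u,\gamma)\in I\times\mathcal B_n:\ u\text{ is ordinary for }\hat R\text{ in }z-\Phi_{u,\gamma}\}. \tag{4}$$

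If no rule qualifies, set $\mathcal C=I\times\mathcal B_n$. The confidence set $C$ is the projection of $\mathcal C$ on $u$ when $i=0$, and on $\gamma_1$ when $i=1$. We write $|C|=|\beta_1|\operatorname{diam}C$ in the first case and $|C|=\operatorname{diam}C$ in the second.

The asymptotic theory uses a *universal list*. Enumerate the shapes, with repetitions if needed, so that the $j$th has $\lambda\ge1/j$. Choose $H=H_n\le(\log n)^{-5}$ with $H/b\to0$, and put $s_n=\lfloor\min\{\log n,(b/H)^{1/2}\}\rfloor$. The list combines the first $s_n$ shapes with all bandwidths of the form $2^{-j}$ in $[n^{-0.22},H]$. Then $s_n\to\infty$ and $\eta^2\le8s_nH/b\to0$.

**3. The Main Results.** Coverage is a finite-sample property, and holds for any list.

THEOREM 1. *Assume (1) and (A1). For every $n\ge3$, every $\beta\in\mathcal B_n$ and every fixed or random background,*

$$P\{(\tau,\beta)\in\mathcal C\}\ge1-\alpha.$$

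PROOF. If the list is empty or $\alpha\le2\eta$, then almost surely no rule qualifies and there is nothing to prove. Otherwise, (P1) gives

$$|\alpha_R(z)-\alpha_R(w)|\le4h_R/b, \tag{5}$$

whatever the value of $(\tau,\beta)$. Let $E$ be the event that $|\alpha_R(w)-T|>4h_R/b$ for every rule in the list. Given $w$, its complement has probability at most $\sum_R8h_R/(b\eta)=2\eta$.

On $E$ the same rules qualify for $z$ as for $w$. Thus $\hat R$ coincides with a rule determined by $(w,T)$, which is independent of $\tau$. By (4), coverage fails only if $\tau$ is not ordinary for that rule in $w$. Given $(w,T)$, this has probability at most $T\le\alpha-2\eta$. ■

The optimal constant is defined by a limiting problem. Let $\mathcal M$ be the set of laws $\mu$ of random functions $F$ on the line such that $F(0)=\cdots=F^{(m-1)}(0)=0$, the weak derivative $F^{(m)}$ is a stationary process, and

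$$\|\mu\|=\Big(E\int_0^1|F^{(m)}|^p\Big)^{1/p}<\infty.$$

For $p=\infty$, $\|\mu\|$ is the almost sure bound on $|F^{(m)}|$. Let $W$ be a two-sided Brownian motion independent of $F$. For compactly supported $\psi\in L_2$ put

$$Y(\psi)=\int\psi F+\int\psi\,dW.$$

Let $q_*=\max(m,d)$, and let $V$ be the space with basis

$$1,y,\dots,y^{q_*},\qquad y_+^0,y_+^1,\dots,y_+^d,$$

where $y_+^0=1\{y>0\}$. Let $\psi_*$ be the member of the dual basis in $L_2[-1,1]$ that extracts the coefficient of $y_+^i$, extended by zero. With $\mathcal G=\sigma\{Y(\psi):\psi\perp V\}$, define

$$\rho_\mu(\ell)=\inf_\Gamma P\{|Y(\psi_*)+\Gamma|\ge\ell\},\qquad \kappa=\inf\Big\{\ell>0:\sup_{\|\mu\|\le1}\rho_\mu(\ell)<\alpha\Big\}. \tag{6}$$

The first infimum is over $\mathcal G$-measurable $\Gamma$. It is unchanged if $\psi_*$ is replaced by any other function extracting the same coefficient from $V$. The constant $\kappa$ depends only on $(m,p,d,i,\alpha)$.

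THEOREM 2. *Assume (A1)–(A3), and use the universal list with $h_*/H\to0$. Then $0<\kappa<\infty$ and, for every $\ell>\kappa$,*

$$\sup_{f\in\mathcal F_n,\ \beta\in\mathcal B_n}P\{|C|>2\ell\delta_i\}\to0.$$

A suitable $H$ exists whenever $b/h_*\to\infty$. For $I=[0,1]$, the single choice $H=(\log n)^{-5}$ serves for all $m$, $p$, $L$ and $\nu$.

For an estimator $\hat\theta$, let $\operatorname{err}(\hat\theta)$ be $|\beta_1||\hat\theta-\tau|$ if $i=0$ and $|\hat\theta-\beta_1|$ if $i=1$.

THEOREM 3. *Assume (A1)–(A3) and $b/h_*\to\infty$. For every $0<\ell<\kappa$,*

$$\liminf_{n\to\infty}\ \inf_{\hat\theta}\ \sup_{f\in\mathcal F_n,\ \beta\in\mathcal B_n}P\{\operatorname{err}(\hat\theta)\ge\ell\delta_i\}>\alpha.$$

*The infimum is over all estimators, which may be randomized and may depend on $m$, $p$, $L$ and $\nu$. Consequently, no set $C'$ with asymptotic coverage $1-\alpha$ over $\mathcal F_n\times\mathcal B_n$ satisfies $\sup P\{|C'|>2\ell\delta_i\}\to0$.*

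The next result shows why $\tau$ must be spread over more than a bandwidth.

THEOREM 4. *Assume (A1) and (A2), let $\beta=(1,0,\dots,0)$, and suppose that $b/h_*\to0$ and $b/\delta\to\infty$. Let $C'$ cover $\tau$ with probability at least $1-\alpha$ for all $f$ in a fixed ball about zero of the Hölder space $C^s[0,1]$, where $s<m$. Then at $f=0$, for every $M>0$,*

$$\liminf_{n\to\infty}P\{\operatorname{diam}C'\ge M\delta\}\ge1-2\alpha.$$

Because $I$ may be short, the law of $\tau$ need not be uniform or known.

COROLLARY. *Let $\tau$ be independent of $w$, with any fixed density on $[0,1]$. Divide $[0,1]$ into $\lceil\log n\rceil$ equal intervals. Apply the procedure to each, using the universal list with $H=(\log n)^{-5}$, and let $C$ be the union of the results. Its coverage is at least $1-\alpha-o(1)$, uniformly in the background and in $\beta\in\mathcal B_n$. If (A2) holds, and (A3) holds on $[0,1]$ with $p=\infty$, then $C$ satisfies the conclusion of Theorem 2.*

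These results are proved in Section 4.

REMARK 1. A guarantee for each fixed $\tau\in I$ implies the same guarantee on average. Theorem 3 therefore also bounds the classical minimax length from below. Our set, whose coverage is averaged, is asymptotically no longer than the best classical fixed-length interval built with knowledge of the ball and the error density.

REMARK 2. Let $I=[0,1]$, and fix $\beta$ and $f\in C^2[0,1]$, as in Eubank and Speckman (1994). Take $m=2$. The limit $F$ in Lemma 3 below is then a random multiple of $y^2$. Replacing $\psi_*$ by its analogue on $[-K,K]$ gives no bias and variance $O(K^{-1})$, so $\rho_\mu\equiv0$. By Lemmas 2 and 4, the lengths are $o_p(n^{-2/5})$ for $\tau$ and $o_p(n^{-1/5})$ for $\beta_1$.

REMARK 3. We have no closed form for $\kappa$, and we do not treat noninteger $m$ or the boundary case $b\asymp h_*$. The universal list is a theoretical device and is not intended for samples of moderate size. Theorem 1 remains valid for any short list, and does not depend on the numerical thresholds in (3).

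**4. Proofs of Main Results.** Constants implicit in $O(\cdot)$ do not depend on $n$, $f$ or $\beta$. Under (A2), $\int\{\nu^{1/2}(x-a)-\nu^{1/2}(x)\}^2dx\le\mathcal Ja^2/4$. Hence the laws of the vectors $(a_r+\varepsilon_r)$ and $(a'_r+\varepsilon_r)$ are at total variation distance at most

$$\tfrac12\Big\{\mathcal J\sum_r(a_r-a'_r)^2\Big\}^{1/2}. \tag{7}$$

Throughout, $\omega$ is a smooth nondecreasing function equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. Lemmas 1–4 assume the conditions of Theorem 2.

LEMMA 1. *The weights of the linear statistic $B_j(\cdot;u)$ are $O(1/(nh_j^2))$. Uniformly in $f\in\mathcal F_n$,*

$$\sup_{u:\,[u-h_j,u+h_j]\subset I}|B_j(w;u)|=o_p((\log n)^{-2}).$$

PROOF. In the variable $(t-u)/h_j$, the normalized Gram matrices converge to nonsingular limits, uniformly in $u$. On each side of $u$ the weights are therefore $(nh_j^2)^{-1}$ times the values of a polynomial with bounded coefficients. Summation by parts and Kolmogorov's inequality give

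$$\sup_u|B_j(\varepsilon;u)|=O\Big((nh_j^2)^{-1}\max_l\Big|\sum_{r\le l}\varepsilon_r\Big|\Big)=O_p(n^{-0.02}).$$

Since $B_j$ annihilates linear functions, $|B_j(f;u)|$ is bounded by a multiple of the oscillation of $f'$ on $[u-h_j,u+h_j]$. This is $O(h_j^{1-1/p})$ if $m=2$, and $O(h_j\log n)$ if $m\ge3$. ■

LEMMA 2. *With probability tending to one, uniformly in $f$ and $\beta$, if some rule qualifies then $|C|\le(2+o(1))\lambda_{\hat R}$.*

PROOF. Work on the event that both suprema in Lemma 1 are at most $(\log n)^{-2}$ and that $\tau$ is farther than $h_0$ from the ends of its cell $Q$. Its probability tends to one, because $h_0/h_1\to0$. Let $(u,\gamma)\in\mathcal C$, and let $h$ be the bandwidth of $\hat R$. By (3a) and (P2),

$$|B_j(z;u)-\gamma_1|\le(\log n)^{-2},\qquad j=0,1. \tag{8}$$

If $|u-\tau|>h_0$, then $B_0(z;u)=B_0(w;u)$. This gives $|\gamma_1|\le2(\log n)^{-2}$, contradicting $\gamma\in\mathcal B_n$ for large $n$. Hence $|u-\tau|\le h_0$, and $u\in Q$.

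The function $\Phi_{\tau,\beta}$ differs from $\pi_{\tau,\beta}(t)1\{t>u\}$ at $O(nh_0)$ design points, by $O(h_0\log n)$ at each. Thus

$$B_1(z;u)=\pi'_{\tau,\beta}(u)+B_1(w;u)+O((h_0/h_1)^2\log n).$$

With (8), this shows that $\gamma_1=\beta_1+O((\log n)^{-2})=\beta_1(1+o(1))$. Write $D=D_Q(z;\cdot)$. Apply (3b) to $z-\Phi_{u,\gamma}$, and recall that $nh^3\ge n^{0.34}$. Uniformly on $Q$ we obtain

$$D'=\beta_1(1+o(1)),\qquad |D''|=O\big(\{1+h^{-2}(nh)^{-1/2}\}\log n\big). \tag{9}$$

Now take a second point $(u',\gamma')\in\mathcal C$. By (P2), the term $G(\xi)$ in (3c) is the same for both points. If $i=0$, it follows that $|D(u)-D(u')|\le2\lambda_{\hat R}$, and (9) gives the result.

If $i=1$, (3b) bounds $|D(u)|$ and $|D(u')|$ by $(nh)^{-1/2}\log n$. Hence $|u-u'|=O((nh)^{-1/2}\log^2n)$. By (3c),

$$|\gamma_1-\gamma'_1|\le2\lambda_{\hat R}+|u-u'|\sup_Q|D''|.$$

Since $\lambda\ge1/\log n$, the ratio of the last term to $\lambda_{\hat R}$ is $O(\{h+(nh^3)^{-1/2}\}\log^4n)=o(1)$. ■

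Next let $f_n\in\mathcal F_n$, continued outside $I$ so that $f_n^{(m)}=0$ there. For $u$ uniform on $I$, let $F_n(y)$ be $\delta^{-1}f_n(u+h_*y)$ minus its Taylor polynomial of degree $m-1$ at $y=0$. We use the topology of locally uniform convergence of derivatives up to order $m-1$.

LEMMA 3. *The laws of $F_n$ are tight, and every limit $\mu$ belongs to $\mathcal M$ and has $\|\mu\|\le1$.*

PROOF. We have $F_n^{(m)}(y)=f_n^{(m)}(u+h_*y)/L$. Hence $E\int_J|F_n^{(m)}|^p\le|J|$ for every interval $J$, or $|F_n^{(m)}|\le1$ if $p=\infty$. Since $p>1$, Hölder's inequality and the Arzelà–Ascoli theorem give tightness. The norm bound passes to the limit by lower semicontinuity.

A shift by $y$, followed by removal of the Taylor polynomial, is a continuous map. It replaces $u$ by $u+h_*y$, which changes the law by at most $h_*|y|/b\to0$. Every limit is therefore stationary. ■

The following lemma shows that the list contains a rule nearly as good as any in the limiting problem.

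LEMMA 4. *Suppose that the laws of $F_n$ converge to $\mu$, that $\rho_\mu(\ell_1)<\alpha$, and that $\ell>\ell_1$. Then there are $\alpha'<\alpha$ and, along a subsequence, rules $R$ in the universal list such that $\lambda_R\le\ell\delta_i$ and $P\{\alpha_R(w)\le\alpha'\}\to1$.*

PROOF. Take $\ell_1<\ell_2<\ell_3<\ell$. Every $\mathcal G$-measurable variable is a limit in probability of continuous functions of finitely many $Y(\psi)$, $\psi\perp V$. So there are $\psi_1,\dots,\psi_M\perp V$ and a continuous $G_0$ for which

$$\Theta=Y(\psi_*)+G_0(Y(\psi_1),\dots,Y(\psi_M))$$

satisfies $P\{|\Theta|\ge\ell_2\}<\alpha$. Pass to a subsequence and choose dyadic $h$ with $h/h_*\to K$, where $[-K,K]$ contains the supports of $\psi_*,\psi_1,\dots,\psi_M$. Take $q=q_*$.

We first find the limit law of the rule for arbitrary $k$ and $\varphi$. Condition on $u$, and suppose that $F_n\to F$. In the coordinate $y=(t-u)/h_*$, the window tends to $[-K,K]$ and the omitted cell shrinks to the origin. There are $nh_*$ design points per unit length. The Taylor polynomial is fitted exactly, so we may assume that $w_r=\delta F_n(y_r)+\varepsilon_r$.

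Write the fitted function as $\delta\hat g_n$. By (2) and the central limit theorem, its coefficients converge in law to those of a random element $\hat g$ of $V$. The law of $\hat g$ does not involve $k$ or $\varphi$. Moreover,

$$\varphi(e_r)=\varphi(\varepsilon_r)+\delta\varphi'(\varepsilon_r)(F_n-\hat g_n)(y_r)+O_p(\delta^2),$$

uniformly over the window.

Let $\psi$ have integral zero and take the constant value $\psi^{(l)}$ on the $l$th of $k$ equal subintervals of $[-K,K]$. Put

$$\Xi_n(\psi)=(nh_*\delta)^{-1}(nh)^{1/2}\sum_l\psi^{(l)}\xi_l.$$

Subtracting $\bar\varphi$ amounts to centering the weights $\psi^{(l)}$ at their average over the window, which tends to zero. Thus $E\varphi(\varepsilon)$ drops out exactly. The remainder in the expansion contributes $O_p(\delta)$. The law of large numbers, applied separately to $F_n$ and to each basis function, allows $\varphi'(\varepsilon_r)$ to be replaced by its mean. Hence, jointly in $\psi$ and with $\hat g_n$, $\Xi_n(\psi)$ converges in law to

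$$\Xi(\psi)=E\varphi'(\varepsilon)\int\psi\,(F-\hat g)+\{\mathcal J\operatorname{Var}\varphi(\varepsilon)\}^{1/2}\int\psi\,dW, \tag{10}$$

where $W$ is a standard Brownian motion, possibly correlated with $\hat g$. As $\sum_l\xi_l=0$, this also determines the limit of $\xi$. The convergence holds along every convergent sequence $F_n$. It therefore holds unconditionally, with $F$ distributed as $\mu$ and independent of $W$.

Choose $\varphi$ close to $-\nu'/(\mathcal J\nu)$ in $L_2(\nu)$. Since $E\varphi'(\varepsilon)=-\int\varphi\nu'$, both constants in (10) are then close to one. Choose $k$ large, and let a tilde denote averaging over the subintervals. For each of $\psi=\psi_*,\psi_1,\dots,\psi_M$, the difference

$$\Xi(\tilde\psi)-\Big\{Y(\psi)-\int\psi\hat g\Big\}$$

can in this way be made as small in probability as we please. Now $\int\psi_j\hat g=0$, while $\int\psi_*\hat g$ is the coefficient $\hat g_i$ of $y_+^i$ in $\hat g$. Therefore

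$$\hat g_i+\Xi(\tilde\psi_*)+G_0(\Xi(\tilde\psi_1),\dots,\Xi(\tilde\psi_M)) \tag{11}$$

is as close to $\Theta$ as we please.

The statistic in (3c), divided by $\delta_i$, converges in law to $\hat g_i+\mathcal J^{1/2}K^{-i-1/2}G(\xi)$, where $\xi$ now denotes the limit vector. The last two terms of (11) form a continuous function of $\xi$. By the Weierstrass theorem we can choose $G$ so that the limit has modulus at least $\ell_3$ with probability less than $\alpha$. Finally choose $\lambda$ so that $\lim\lambda_R/\delta_i\in(\ell_3,\ell)$.

The shape is now fixed and $h\asymp h_*$, so $R$ belongs to the list for large $n$. Condition (3a) fails with vanishing probability by Lemma 1, and so does (3b) by the tightness of $\hat g_n$. Hence $\limsup E\alpha_R(w)<\alpha$. By (P1), the events that $u$ and $u'$ are ordinary are independent when $|u-u'|>4h$. Thus

$$\operatorname{Var}\alpha_R(w)\le8h/b\to0. \tag{12}$$

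Chebyshev's inequality completes the proof. ■

The next two lemmas concern the limiting problem alone.

LEMMA 5. *We have $0<\kappa<\infty$. If $0<\ell<\kappa$, there is $\mu\in\mathcal M$ with $\|\mu\|<1$ and $\rho_\mu(\ell)>\alpha$.*

PROOF. The mean $E|Y(\psi_*)|$ is bounded over $\|\mu\|\le1$. Taking $\Gamma=0$ shows that $\kappa<\infty$.

For the other assertions we construct a small perturbation. Let $A,S\ge1$. Take independent variables $U$, $\zeta_j$ and $\zeta'_j$, $j\in\mathbb Z$, uniform on $[0,S]$, $[-AS,AS]$ and $[-A,A]$ respectively, and put $U_j=U+jS$. Let $F^\circ$ have $m$th derivative

$$\sum_j\frac{d^m}{dy^m}\Big[\omega\Big(\frac{y-U_j}{S}\Big)\{\zeta_j+\zeta_j'(y-U_j)\}\Big].$$

Since $m\ge2$, the terms have nonoverlapping supports. The sum is stationary and is $O(AS^{1-m})$.

Form $Y$ from $F+F^\circ$, where $F$ is independent of $F^\circ$ and has law $\mu$. Let $\Theta=Y(\psi_*)+\Gamma$ with $\Gamma$ any $\mathcal G$-measurable variable. Adding $ay_+^i$ to the signal adds $a$ to $\Theta$. Write $ay_+^i$ as $ay^i\omega((y-U)/S)$ plus a remainder. The first part translates $(\zeta_0,\zeta_0')$, and changes its law by at most $|a|/A$ in total variation. The remainder has squared $L_2$ norm at most $Ma^2$, where $M=(2S)^3$. The Cameron–Martin formula then gives, for Borel sets $E$,

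$$P(\Theta+a\in E)\le\frac{|a|}{A}+\min\Big\{P(\Theta\in E)+|a|M^{1/2},\ e^{Ma^2/2}P(\Theta\in E)^{1/2}\Big\}. \tag{13}$$

Take $F=0$, $A=1$ and $S$ so large that the law of $F^\circ$ has norm at most one. The first bound in (13), with $a=2\ell$ and $E=(\ell,\infty)$, shows that $P(|\Theta|<\ell)=O(\ell)$ uniformly in $\Gamma$. Hence $\kappa>0$.

Now let $\ell<\ell'<\ell''<\kappa$. Replacing $F(y)$ by $s^{1/2}F(sy)$ multiplies $\|\mu\|$ by $s^{m+1/2}$. By Brownian scaling, it replaces $\rho_\mu(\ell)$ by $\rho_\mu(s^{-i-1/2}\ell)$. With $s^{i+1/2}=\ell'/\ell''$ we get

$$\sup\{\rho_\mu(\ell'):\|\mu\|\le s^{m+1/2}\}\ge\alpha,\qquad s<1. \tag{14}$$

The interval $(-\ell,\ell)$ is covered by $k_0=\lceil2\ell/(\ell'-\ell)\rceil$ translates of $[\ell,\ell')$, each moved by at most $2\ell'$. The second bound in (13) gives

$$P(|\Theta|<\ell)\le k_0\Big\{2\ell'/A+e^{2M\ell'^2}P(\ell\le\Theta<\ell')^{1/2}\Big\}.$$

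Choose $A$ with $2k_0\ell'/A\le(1-\alpha)/4$. Then choose $S$ so that the law of $F^\circ$ has norm less than $1-s^{m+1/2}$. It follows that either $P(|\Theta|<\ell)\le(1-\alpha)/2$ or $P(\ell\le\Theta<\ell')\ge c_0$, where $c_0>0$ depends on neither $\mu$ nor $\Gamma$.

Conditioning on $F^\circ$ shows that $P(|\Theta|\ge\ell')\ge\rho_\mu(\ell')$. Therefore

$$P(|\Theta|\ge\ell)\ge\min\{(1+\alpha)/2,\ \rho_\mu(\ell')+c_0\}.$$

By (14), $\mu$ can be chosen with $\|\mu\|\le s^{m+1/2}$ and $\rho_\mu(\ell')>\alpha-c_0$. The law of $F+F^\circ$ has the required properties. ■

For $\mu\in\mathcal M$, the ergodic theorem provides a shift-invariant variable $c$, the conditional mean of $F^{(m)}$ given the invariant events, with the following property. If $X(y)=F(y)-cy^m/m!$, then

$$M_N=\max_{j<m}\ \sup_{|y|\le N}N^{j-m}|X^{(j)}(y)|\to0\quad\text{almost surely as }N\to\infty. \tag{15}$$

Let $V'$ be spanned by the basis elements of $V$ of degree less than $m$, and put $\mathcal G'=\sigma\{Y(\psi):\psi\perp V'\}$.

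LEMMA 6. *If $\Gamma$ is measurable with respect to $\mathcal G'\vee\sigma(c)$, then $P\{|Y(\psi_*)+\Gamma|\ge\ell\}\ge\rho_\mu(\ell)$.*

PROOF. For a basis element $e$ of $V$ of degree $j$, the dual function on $[-K,K]$ is $e^*_K(y)=K^{-1-j}e^*_1(y/K)$. Suppose $j\ge m$. By (15), $Y(e_K^*)$ converges in probability as $K\to\infty$, to $c/m!$ if $e=y^m$ and to zero otherwise. If $\psi\perp V'$, then

$$\psi-\sum_{e\notin V'}\Big(\int\psi e\Big)e^*_K$$

is orthogonal to $V$. Letting $K\to\infty$ shows that $\mathcal G'\subset\mathcal G\vee\sigma(c)$, up to null sets.

It remains to remove $c$. Let $\mathcal H_x$ be generated by the $Y(\psi)$ with $\psi\perp\mathcal P_{q_*}$ and support in $(-\infty,x]$, and let $\mathcal H_\infty=\bigvee_x\mathcal H_x$. Shifts preserve the law of $(F^{(m)},dW)$ and fix $c$. So for bounded $g$, the martingale $E\{g(c)\mid\mathcal H_x\}$ has constant $L_2$ norm, and hence is constant in $x$.

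Since $\mathcal H_0\subset\mathcal G\subset\mathcal H_\infty$, it follows that $c$ is conditionally independent of $\mathcal H_\infty$ given $\mathcal G$. The variable $Y(\psi_*)$ is $\mathcal H_\infty$-measurable. Its conditional law $\Lambda$ given $\mathcal G$ is therefore also its conditional law given $\mathcal G\vee\sigma(c)$. Consequently

$$P\{|Y(\psi_*)+\Gamma|<\ell\}\le E\sup_x\Lambda((x-\ell,x+\ell))=1-\rho_\mu(\ell).$$

For the equality, note that the supremum may be restricted to rational $x$, and so can be approached by $\mathcal G$-measurable choices. ■

Our last lemma is a form of local asymptotic normality.

LEMMA 7. *Let $(\vartheta,a)$ be a random pair, independent of the errors. Suppose that $a$ is real and that $\vartheta$ is a function on $[0,N]$, uniformly continuous on $[0,y_0]$ and on $(y_0,N]$, with $N$ and $y_0$ fixed. Let $y_r$ run through any lattice of spacing $1/(nh_*)$ in $[0,N]$. If $\hat a_n$ is based on the variables $\delta\vartheta(y_r)+\varepsilon_r$ and $\ell'<\ell$, then*

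$$\liminf_{n\to\infty}P\{|\hat a_n-a|\ge\ell'\}\ge\inf_{\hat a}P\{|\hat a-a|\ge\ell\},$$

*where $\hat a$ is based on $\vartheta(y)\,dy+dW(y)$.*

PROOF. Outside an event of probability $\epsilon$, the pair can be approximated uniformly within $\epsilon$ by a finitely valued pair whose first component is a step function. By (2) and (7), the substitution changes the law of the data by $O(\epsilon(1+N^{1/2}))$. The same is true in the Gaussian problem.

For finitely many step functions, the experiment is a finite product of independent location models. These are locally asymptotically normal, because $\mathcal J<\infty$ (van der Vaart, 1998, Chapter 7). By (2), the likelihood ratios converge jointly in law to those of the Gaussian problem. For a finite parameter set this implies convergence of Bayes risks with bounded loss. Now let $\epsilon\to0$, using the gap between $\ell'$ and $\ell$ to absorb the change in $a$. ■

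PROOF OF THEOREM 2. The bounds on $\kappa$ are in Lemma 5. Suppose that the probability stays away from zero along some sequence of sample sizes and parameters. Choose $\kappa<\ell_1<\ell_2<\ell$. By Lemma 3 we may assume that the laws of $F_n$ converge to some $\mu$ with $\|\mu\|\le1$. By (6), $\rho_\mu(\ell_1)<\alpha$.

Along a further subsequence, Lemma 4 supplies rules with $\lambda_R\le\ell_2\delta_i$ and $\alpha_R(w)\le\alpha'<\alpha$ with probability tending to one. By (5), and since $\eta\to0$, they qualify. Hence $\lambda_{\hat R}\le\ell_2\delta_i$. Lemma 2 now gives $|C|\le2\ell\delta_i$ with probability tending to one, a contradiction. ■

PROOF OF THEOREM 3. Take $\ell<\ell'<\ell_1<\kappa$. By Lemma 5 choose $\mu$ with $\|\mu\|<1$ and $\rho_\mu(\ell_1)>\alpha$. We show that the lower limit in the theorem is at least $\rho_\mu(\ell_1)$. The construction involves a small $\epsilon$, a large $A$ and a large $N$. They are chosen in that order, and are held fixed as $n\to\infty$.

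*A prior for $f$.* Let $\chi_0$ be smooth, with values in $[0,1]$ and support in $(0,1)$, and equal to one on $[\epsilon,1-\epsilon]$. Put

$$\chi(y)=\chi_0(y/N),\qquad \chi^+(y)=\{1-\chi(y)\}1\{y>N/2\}.$$

Let $F$ have law $\mu$, with $c$, $X$ and $M_N$ as in (15). Choose numbers $\zeta_N\to0$ so slowly that $N\zeta_N\to\infty$ and $M_N/\zeta_N\to0$ in probability. Let $P$ and $P^+$ be independent random members of $\mathcal P_{m-1}$, independent of $F$. Their coordinates in the basis $N^m(y/N)^j$ are independent and uniform on $[-\zeta_N,\zeta_N]$. Let $\Upsilon$ vanish for $y\le0$ and have $m$th derivative $1_{[0,N]}$. Define

$$Z=\chi\,(X+P)+\chi^+P^++c\Upsilon,$$

except that $Z=0$ when $M_N>\zeta_N$.

The derivative $Z^{(m)}$ vanishes outside $[0,N]$. On that interval, when $M_N\le\zeta_N$, Leibniz's rule gives

$$Z^{(m)}=\chi F^{(m)}+(1-\chi)c+O(\zeta_N).$$

By convexity and Jensen's inequality,

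$$\Big(N^{-1}E\int_0^N|Z^{(m)}|^p\Big)^{1/p}\le\|\mu\|+O(\zeta_N)<1$$

for large $N$. If $p=\infty$, the corresponding bound holds almost surely.

Let $t_0$ be the left end of $I$. Take independent copies $Z_1,\dots,Z_J$ of $Z$, where $J=\lfloor b/(Nh_*)\rfloor\to\infty$, and set

$$f(t_0+h_*y)=\delta\sum_{j=1}^JZ_j(y-(j-1)N).$$

By the law of large numbers, the norm bound in (A3) holds with probability tending to one. On that event the lower derivatives of $f$ are bounded by $L$, since they vanish at $t_0$. So $f\in\mathcal F_n$ with probability tending to one.

*A prior for the jump.* Let $d'=\min(d,m-1)$. Take $u$ uniform on $I$ and $a=(a_0,\dots,a_{d'})$ uniform on $[-A,A]^{d'+1}$, independently of each other and of $f$. Put

$$\tau=u-\delta a_0,\qquad \beta_j=1\{j=1\}+\delta h_*^{-j}a_j\quad(1\le j\le d'),$$

and let the remaining $\beta_j$ be zero. Then $\beta\in\mathcal B_n$ for large $n$, and $\tau$ is independent of $(f,\beta)$. The law of $\tau$ is within $A\delta/b\to0$ of the uniform law on $I$. Up to $o(1)$, the supremum in the theorem is thus at least the error probability under this prior.

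With $y=(t-u)/h_*$,

$$\pi_{\tau,\beta}(t)=t-u+\delta\Big\{a_0+\sum_{j=1}^{d'}a_j(y+\delta a_0/h_*)^j\Big\}=t-u+\delta\sum_{j=0}^{d'}a'_jy^j.$$

The polynomial map $a\mapsto a'$ converges to the identity on the cube, together with its derivatives. Hence $a'-a\to0$ uniformly, and the law of $a'$ converges to that of $a$ in total variation.

Replacing $\Phi_{\tau,\beta}$ by $\pi_{\tau,\beta}(t)1\{t>u\}$ changes $O(n\delta)$ means by $O(\delta)$ each. By (7) this is negligible, since $n\delta^3\to0$. Given $\hat\theta$, put $\hat a=(u-\hat\theta)/\delta$ if $i=0$ and $\hat a=(\hat\theta-1)/\delta_1$ if $i=1$. For large $n$, $|\hat a-a_i'|\ge\ell'$ implies $\operatorname{err}(\hat\theta)\ge\ell\delta_i$.

It therefore suffices to bound $P\{|\hat a-a_i|\ge\ell'\}$ from below when $u$ is known, $a$ is uniform on the cube, and the regression function is

$$f(t)+(t-u)_++\delta S_a((t-u)/h_*),\qquad S_a(y)=\sum_{j=0}^{d'}a_jy_+^j.$$

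*Reduction to one block.* The derivatives $Z_j^{(m)}$ occupy consecutive blocks of length $Nh_*$. With probability $1-2\epsilon-o(1)$, $u$ lies in one of these blocks at a position $y_0\in[\epsilon N,(1-\epsilon)N]$. Here and below, $y$ is measured from the left end of that block in units of $h_*$. In this block we ignore the exception $M_N>\zeta_N$, whose probability vanishes as $N\to\infty$. Then

$$Z+S_a(\cdot-y_0)=\chi\,\{X+P+S_a(\cdot-y_0)\}+\chi^+P^\dagger+c\Upsilon,$$

where $P^\dagger(y)=P^+(y)+\sum_ja_j(y-y_0)^j$.

The coordinates of $P^\dagger-P^+$ are $O(A/N)$. At a cost of $O(A/(N\zeta_N))$ in total variation, we may therefore take $P^\dagger$ to be independent of all the other variables. Reveal $P^\dagger$, $c$ and the other blocks to the statistician, and subtract their contributions. The remaining data have mean $\delta\vartheta(y_r)$, where

$$\vartheta=\chi\,\{X+P+S_a(\cdot-y_0)\}$$

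is supported in $[0,N]$.

Apply Lemma 7 conditionally on $(c,y_0)$, and then Fatou's lemma. Lemma 7 holds for arbitrary lattices, so it does not matter which block contains $u$. This reduces the problem to bounding $P\{|\hat a-a_i|\ge\ell_1\}$ when $c$ is known and $\vartheta$ is observed in white noise.

*The Gaussian problem.* We may suppose that $X+P+S_a(\cdot-y_0)$ is observed in white noise on the whole line. Indeed, multiplying that observation by $\chi$ and adding $(1-\chi^2)^{1/2}$ times an independent white noise reproduces the previous one.

Move the origin to $y_0$. By stationarity, $X(y_0+\cdot)$ is the sum of a function having the same joint law with $c$ as $X$ and a Taylor polynomial of degree $m-1$. In the basis used for $P$, this polynomial has coordinates $O(M_N)$. It can be absorbed into $P$ at a cost of $E\min\{1,O(M_N/\zeta_N)\}$, which vanishes as $N\to\infty$. Since $c$ is known, the data are now equivalent to

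$$(c,\ Y+g),\qquad g=P(y_0+\cdot)+S_a\in V',$$

with $g$ independent of $(F,W)$.

We finish with the averaging argument of Hunt and Stein. Let $\hat g=\sum_{e\in V'}Y(e^*_1)e$, the sum being over the basis elements in $V'$. Its law does not depend on $A$, $N$ or $y_0$, and its coefficient of $y_+^i$ is $Y(\psi_*)$. Translating $g$ by a fixed member of $V'$ changes its law by $O(1/A+1/(N\zeta_N))$. For large $A$ and $N$, the laws of $(F,W,g)$ and $(F,W,g-\hat g)$ are thus within $\epsilon$ in total variation. Hence

$$P\{|\hat a(c,Y+g)-a_i|\ge\ell_1\}\ge P\{|Y(\psi_*)+\hat a(c,Y-\hat g+g)-a_i|\ge\ell_1\}-\epsilon.$$

The process $Y-\hat g$ is $\mathcal G'$-measurable. Conditionally on $g$ and on any auxiliary randomization, Lemma 6 bounds the last probability from below by $\rho_\mu(\ell_1)$. All the costs incurred can be made arbitrarily small, and the first assertion follows.

For the second, apply the first to the midpoint of the smallest interval containing $C'$, with a constant between $\ell$ and $\kappa$. ■

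PROOF OF THEOREM 4. Let $t_0$ be the left end of $I$. Put $x=M\delta$, $v=\max(b,h_*/\log n)$ and

$$f(t)=x\,\omega((t-t_0)/v).$$

The $C^s$ norm of $f$ is $O(h_*^{m-s}\log^sn)\to0$, so $f$ eventually lies in the ball.

For $\tau\in I$, the functions $(t-\tau-x)_++f(t)$ and $(t-\tau)_+$ agree outside $[t_0,t_0+v+x]$, and differ by at most $x$ inside it. By (7), the corresponding laws are at distance $O(M(v/h_*)^{1/2})\to0$. The law of $\tau+x$ is within $x/b\to0$ of the uniform law on $I$.

Coverage at $f$ therefore implies that, when the nuisance function is zero, $C'$ contains $\tau+x$ with probability at least $1-\alpha-o(1)$. It also contains $\tau$ with probability at least $1-\alpha$. Hence it contains both with probability at least $1-2\alpha-o(1)$. ■

PROOF OF THE COROLLARY. The density of $\tau$ is within $o(1)$ in $L_1$ of its averages over the intervals. We may therefore take $\tau$ to be conditionally uniform on each interval. Theorem 1 then gives the coverage, and Theorem 2 bounds the contribution of the interval containing $\tau$.

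It remains to show that the other intervals contribute nothing. Consider the rule with $q=q_*$, $G=0$ and dyadic $h\in(h_*/2,h_*]$. Since $|f^{(m)}|\le L$, its normalized least-squares coefficients have bounded second moments. For a large fixed $\lambda$, we thus have $E\alpha_R(w)\le\alpha/2$ on every interval when $n$ is large.

By (5), (12) and Chebyshev's inequality, this rule qualifies on all the intervals simultaneously, except with probability $O(h_*\log^2n)$. When some rule qualifies, the argument following (8) shows that every accepted $u$ is within $h_0$ of $\tau$, on an event of probability tending to one that is common to all the intervals. By (3a), no such $u$ can belong to an interval that does not contain $\tau$. ■
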